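# AVERAGE RATE OF CONVERGENCE FOR FINITE MIXTURES WITH AN UNKNOWN NUMBER OF COMPONENTS

Claude

*Autonomous unpublished manuscript*

Chen (1995) proposed $n^{-1/4}$ as the optimal rate for estimating a finite mixing distribution with an unknown number of components. As a worst-case statement this is known to be false. We show that the exponent is correct on average, even when the number of components is unbounded. Let the support points be drawn independently from a bounded density on a compact interval, and let their number have a Poisson tail. Then in every location family, whatever the weights, a minimum distance estimator has mean $L_1$-error at most $n^{-1/4+o(1)}$. For regular families and the standard priors with Dirichlet weights and unbounded order, no estimator has a better exponent. The Poisson tail is the threshold for a result covering all location families. For normal mixtures and standard priors we find the optimal exponent for every factorial tail. Under a standard prior with $m\ge2$ components, regularity and strong identifiability, the optimal average error has order $n^{-m/(4m-2)}$, and the optimal average radius of a confidence ball allowing for an extra component has order $n^{-1/4}(\log n)^{m-1}$.

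*Key words and phrases.* Bayes risk, confidence set, minimum distance, mixing distribution, mixture of finite mixtures, rate of convergence, strong identifiability.

## 1. Introduction

Consider densities $f(x,\theta)$ on the real line, relative to a $\sigma$-finite measure $\mu$, with distribution functions $F(x,\theta)$. The parameter lies in a compact interval $\Theta$, which we take to be $[0,1]$. We observe $n$ independent variables with density

$$f(x,G)=\int f(x,\theta)\,dG(\theta),\qquad G=\sum_{i=1}^M p_i\delta_{\theta_i},\tag{1.1}$$

and estimate $G$ with the loss $\|G_1-G_2\|=\int_\Theta|G_1(t)-G_2(t)|\,dt$.

Chen (1995) stated that the optimal rate is $n^{-1/4}$ when $M$ is unknown. Heinrich and Kahn (2018) showed that this rate cannot hold uniformly: the minimax rate with at most $m$ components is $n^{-1/(4m-2)}$. They also showed that $n^{-1/2}$ is attainable at each fixed $G$. So $n^{-1/4}$ is the optimal rate in neither sense. We ask whether it is the optimal rate when the risk is averaged over $G$.

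Let $\Pi$ be a prior for $(M,p,\theta)$, let $\pi_m=\Pi(M=m)$, and put

$$B_n(\Pi)=\inf_{\hat G_n}E\|\hat G_n-G\|,$$

where $E$ averages over both $G$ and the sample. We use two classes of priors.

- $\Pi$ is *diffuse* if, given $M=m$, the vector $(\theta_1,\dots,\theta_m)$ has a density bounded by $C^m$. The weights are arbitrary and may depend on the support points.
- $\Pi$ is *standard* if, given $M=m$, the $\theta_i$ are independent with a fixed density bounded away from $0$ and $\infty$ on $\Theta$, and $p$ is an independent Dirichlet$(\alpha,\dots,\alpha)$ vector with $\alpha>0$ fixed. Priors of this form are common in Bayesian work; see Miller and Harrison (2018).

Our main result is that, for every regular location family (Definition 1) and every standard prior under which $M-1$ is Poisson,

$$B_n(\Pi)=n^{-1/4+o(1)}.\tag{1.2}$$

The upper bound needs no regularity and only a diffuse prior. It is attained by a minimum distance estimator that uses neither the prior nor a bound on $M$.

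The tail of $M$ matters. Suppose that $\Pi$ is standard and

$$\pi_m=(m!)^{-b+o(1)}\qquad\text{as }m\to\infty,\tag{1.3}$$

so that $b=1$ for a Poisson law and $b=0$ for a geometric law. For normal location mixtures we prove

$$B_n(\Pi)=n^{-\min(1,2b)/4+o(1)}.\tag{1.4}$$

In particular, a geometric prior allows no polynomial rate. For another regular location family the exponent is $\min(1,b)/4$. Thus (1.2) holds for all regular location families exactly when $b\ge1$.

We also obtain exact orders for a standard prior with $M=m\ge2$ fixed, when the family is regular and strongly identifiable of all orders. Then $B_n(\Pi)\asymp n^{-m/(4m-2)}$. This is the geometric mean of the pointwise and minimax rates, and its exponent decreases to $1/4$. For confidence balls that remain valid with $m+1$ components, the best average radius has order $n^{-1/4}(\log n)^{m-1}$. These results concern expected errors, which are governed by rare clusters of support points, so they are compatible with the pointwise rate $n^{-1/2}$.

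Most earlier work treats either the worst case or a fixed $G$. For normal mixtures with no bound on $M$, the minimax rate is $\log\log n/\log n$ [Wu and Yang (2020)]. At a fixed finite $G$, Guha, Ho and Nguyen (2021) obtain nearly parametric posterior contraction. Zhang and Volgushev (2026) obtain $n^{-1/4}$ for the nonparametric maximum likelihood estimator in normal and Poisson mixtures, with a constant depending on the separation of the support points. Bounds in terms of the smallest separation appear in Wu and Yang (2020) and in Nguyen, Le, Rinaldo and Ho (2026). They involve a power of the separation that grows with $m$, so averaging them does not give an exponent free of $m$. Random support points are used in smoothed analysis to prove polynomial learnability in high dimension [Anderson et al. (2014), Bhaskara et al. (2014)]. We have not found the average rates above in the literature.

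Section 2 gives the lower bounds and Section 3 the estimators that attain them. Section 4 verifies the conditions for particular families. All lemmas are proved in the Appendix.

We write $\mathscr G_m$ for the distributions on $\Theta$ with at most $m$ support points, and $E_G$ and $E_m$ for expectation given $G$ and given $M=m$. For $\theta\in\Theta^m$ we put $Q(t)=\prod_i(t-\theta_i)$. Positive constants $c,C$ do not depend on $n$ or $G$. They may depend on $m$ when $m$ is held fixed, but not in the expressions $c^m$ and $C^m$.

## 2. The best possible average rate

The lower bounds use pairs of mixing distributions with matching moments, as in Chen (1995) and Heinrich and Kahn (2018). For an average risk one pair is not enough, and we must pair off a set of appreciable prior probability.

**DEFINITION 1.** The family is *regular* if, for $\mu$-almost every $x$, the function $f(x,\theta)$ is positive and infinitely differentiable in $\theta$, and its derivatives in $\theta$ satisfy

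$$A_k=\sup_{s,t\in\Theta}\int\frac{f^{(k)}(x,s)^2}{f(x,t)}\,d\mu(x)<\infty\qquad\text{for all }k\ge1.$$

**LEMMA 1.** *Let the family be regular. Suppose that $G_1$ and $G_2$ together have at most $k+1$ support points, lying in a subinterval of $\Theta$ of length $l$. Suppose that their moments of order less than $k$ agree and their $k$th moments differ by $s>0$. Then $\|G_1-G_2\|\ge s/(kl^{k-1})$. If $\gamma=s(nA_k)^{1/2}/k!\le1$, the total variation distance between the two laws of the sample is at most $2\gamma/3$.*

Let $m\ge2$. For $\beta,g,q\in(0,1)$, let $U(\beta,g,q)$ be the set of $(p,\theta)$ such that, for all $i\ne j$,

$$p_i\ge\beta,\qquad g\le\theta_i\le1-g,\qquad|\theta_i-\theta_j|\ge g,\qquad|Q'(\theta_i)|\ge q.$$

We use $(p_1,\dots,p_{m-1},\theta)$ as coordinates. The next lemma moves each point along the curve on which the first $2m-2$ moments are constant, known as the Prony curve [Goldman, Salman and Yomdin (2018)].

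**LEMMA 2.** *If $0<s\le\beta gq^2/(32m^2)$, there is a smooth one-to-one map $T$ on $U(\beta,g,q)$, taking values in the set of $m$-point parameters, such that:*

(i) *$T$ preserves the moments of order at most $2m-2$ and adds $s$ to the moment of order $2m-1$;*

(ii) *$T$ changes each $\theta_i$ by at most $g/(8m^2)$ and each $p_i$ by at most $\beta/(4m)$;*

(iii) *the Jacobian of $T$ is at least $1/3$ in absolute value.*

**THEOREM 1.** *Let the family be regular and the prior standard.*

(a) *If $m\ge2$ and $\pi_m>0$, then $B_n(\Pi)\ge cn^{-m/(4m-2)}$. Hence $B_n(\Pi)\ge n^{-1/4+o(1)}$ if $M$ is unbounded.*

(b) *If $A_k\le C^k(k!)^{2-2\nu}$ for some $\nu>0$ and all $k$, and (1.3) holds, then $B_n(\Pi)\ge n^{-b/(4\nu)+o(1)}$.*

PROOF. Let $\Lambda_m$ be the law under which $\theta$ is uniform on $\Theta^m$ and $p$ is an independent Dirichlet$(\alpha,\dots,\alpha)$ vector. Given $M=m$, the prior is at least $c^m\Lambda_m$. Take a measurable $V\subset U(\beta,g,q)$, and take $s$ as in Lemma 2 with

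$$s^2nA_{2m-1}\le\{(2m-1)!\}^2.\tag{2.1}$$

Suppose that for each $y\in V$ the support points of $y$ and $Ty$ lie in an interval of length $l$. Let $r(y)$ be the risk of an arbitrary estimator at $y$. The triangle inequality and Lemma 1 give

$$r(y)+r(Ty)\ge\frac{s}{3(2m-1)l^{2m-2}}.$$

By Lemma 2(ii), $T$ multiplies $\prod p_i$ by a factor in $[3/4,4/3]$, so it changes the density of $\Lambda_m$ by a factor bounded in terms of $\alpha$ alone. By Lemma 2(iii) and a change of variables,

$$\int_Vr(Ty)\,d\Lambda_m(y)\le C\int r\,d\Lambda_m,$$

with $C$ free of $m$. Integrating the previous inequality over $V$ therefore yields

$$B_n(\Pi)\ge c^m\pi_m\Lambda_m(V)\,s\,l^{-(2m-2)}.\tag{2.2}$$

For (a), fix $m$ and put $\tau=c_0n^{-1/(4m-2)}$. Define $V$ by

$$p_i\ge\frac1{2m},\qquad\frac14\le\theta_1\le\frac12,\qquad\tau\le\theta_{i+1}-\theta_i\le2\tau.$$

For small $c_0$ we may take $\beta=1/(2m)$, $g=\tau$, $q=\tau^{m-1}$, $s=\tau^{2m-1}/(64m^3)$ and $l=2m\tau$, and (2.1) holds. Since $\Lambda_m(V)\ge c\tau^{m-1}$, (2.2) gives $B_n(\Pi)\ge c\tau^m$. The second assertion follows because $m/(4m-2)\to1/4$.

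For (b), take $V=U(\beta,g,q)$ with $\beta=m^{-1-2/\alpha}$, $g=m^{-3}$ and $q=16^{-m}$. We check that $\Lambda_m(V)\to1$ as $m\to\infty$. For large $m$ the density of $p_i$ at $x$ is at most $Cm^\alpha x^{\alpha-1}$, so $\Lambda_m(p_i<\beta)=O(m^{-2})$. The conditions involving $g$ fail with probability $O(m^2g)$. Finally, $\int_0^1|t-u|^{-1/2}du<3$ for all $t$, so Markov's inequality gives $\Lambda_m(|Q'(\theta_i)|<q)\le q^{1/2}3^m=(3/4)^m$. A union bound over $i$ completes the check.

Now let $m$ be the least integer with $\{(2m-1)!\}^{2\nu}\ge n$. For a small constant $c_1$, the value $s=c_1^m$ satisfies both (2.1) and the hypothesis of Lemma 2. With $l=1$, (2.2) gives $B_n(\Pi)\ge c^m\pi_m$ for large $n$. Since $m\log m\sim(\log n)/(4\nu)$, we have $c^m=n^{o(1)}$ and $m!=n^{1/(4\nu)+o(1)}$. This proves (b). □

We turn to confidence statements. A *confidence ball of level $1-\kappa$ over $\mathscr G_k$* is a pair of statistics $(\hat G_n,r_n)$, with $r_n\ge0$, such that $P_G(\|\hat G_n-G\|\le r_n)\ge1-\kappa$ for every $G\in\mathscr G_k$.

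Chen's submodel splits one support point into two while keeping the mean. The following lemma makes such a split in the presence of other support points. Its construction is a form of the Gauss–Radau rule [Golub (1973)].

**LEMMA 3.** *Let $G$ have $m$ distinct support points with positive weights. For $s>0$ define $w>0$ by*

$$w^2=s\sum_{j=1}^m\frac1{p_jQ'(\theta_j)^2},$$

*and suppose that $|\theta_j-\theta_1|\ge2w$ for $j\ne1$. There is a distribution $G'$ with at most $m+1$ support points, each within $3w$ of some $\theta_j$, whose moments agree with those of $G$ up to order $2m-1$ and exceed them by $s$ at order $2m$, and for which*

$$\|G-G'\|\ge\frac{3^{-m}s}{w\,Q'(\theta_1)^2}.$$

**THEOREM 2.** *Let the family be regular and the prior standard. Fix $m\ge1$ with $\pi_m>0$, and $0<\kappa<1/2$. For all large $n$, every confidence ball of level $1-\kappa$ over $\mathscr G_{m+1}$ satisfies*

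$$E_mr_n\ge cn^{-1/4}(\log n)^{m-1}.$$

PROOF. Put $s=c_0n^{-1/2}$ and $u_j=\theta_j-\theta_1$. Consider the set on which

$$p_i\ge\frac1{2m},\qquad\frac14\le\theta_1\le\frac12,\qquad u_2\ge s^{1/(4m)},\qquad u_{j+1}\ge2u_j,\qquad u_m\le\frac14.$$

For $m=1$ the conditions on the $u_j$ are omitted. On this set $|Q'(\theta_1)|=u_2\cdots u_m$. Also $|u_j-u_k|\ge u_k/2$ for $j\ne k$, so $|Q'(\theta_j)|\ge2^{-m}u_2\cdots u_m$ for all $j$. Hence

$$w\le\frac{Cs^{1/2}}{u_2\cdots u_m}\le Cs^{1/4}s^{1/(4m)}.$$

For large $n$, Lemma 3 therefore gives $G'\in\mathscr G_{m+1}$ with $\|G-G'\|\ge cs^{1/2}/(u_2\cdots u_m)$.

If $c_0$ is small, Lemma 1 with $k=2m$ bounds the total variation distance between the two sample laws by $(1-2\kappa)/2$. The ball then contains both $G$ and $G'$ with $P_G$-probability at least $(1-2\kappa)/2$, and on that event $2r_n\ge\|G-G'\|$. Integrating over the set above,

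$$E_mr_n\ge cs^{1/2}\int\frac{du_2\cdots du_m}{u_2\cdots u_m}\ge cs^{1/2}\{\log(1/s)\}^{m-1}.\qquad\square$$

## 3. The optimal average rate

Write $F(x,G)=\int F(x,\theta)\,dG(\theta)$, and let $F_n$ be the empirical distribution function. Put

$$K(G_1,G_2)=\sup_x|F(x,G_1)-F(x,G_2)|,\qquad K_n(G)=\sup_x|F(x,G)-F_n(x)|,$$

$$\Delta_k(G_1,G_2)=\max_{j\le k}\left|\int\theta^j\,d(G_1-G_2)\right|.$$

The Dvoretzky–Kiefer–Wolfowitz inequality [Massart (1990)] states that, for every $G$ and $z>0$,

$$P_G\{\sqrt nK_n(G)>z\}\le2e^{-2z^2}.\tag{3.1}$$

We need two notions of identifiability. The first is Chen's, extended to higher derivatives as in Heinrich and Kahn (2018). The second is quantitative and is suited to unbounded $M$.

**DEFINITION 2.** The family is *strongly identifiable of all orders* if $F(x,\theta)$ is infinitely differentiable in $\theta$ for each $x$, and the functions $F^{(k)}(\cdot,\theta)$, $k\ge0$, $\theta\in\Theta$, are linearly independent. It is *identifiable with index $\nu>0$* if for every $a\in(0,1)$ there is a $C$ such that

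$$\Delta_k(G_1,G_2)\le C^k(k!)^\nu K(G_1,G_2)^a$$

for all $k\ge1$ and all distributions $G_1,G_2$ on $\Theta$.

The upper bounds come from inequalities involving products of distances between support points. Such a product has finite negative moments of every order below one, however many factors it has. For $\theta\in\Theta^m$ and $u\ge0$, define

$$S(\theta,u)=\min_i\prod_{j\ne i}\max(|\theta_i-\theta_j|,u).$$

**LEMMA 4.** *Let $G_1$ be carried by the coordinates of $\theta\in\Theta^m$, with zero weights and repeated coordinates allowed.*

(i) *For every distribution $G_2$ on $\Theta$ and almost every $t\in\Theta$,*

$$|G_1(t)-G_2(t)|\le\frac{2\cdot16^m\,\Delta_{2m}(G_1,G_2)}{Q(t)^2}.$$

(ii) *If $G_2$ is carried by the coordinates of $\theta'\in\Theta^m$ and $d=\|G_1-G_2\|$, then*

$$d\,S(\theta,d)\,S(\theta',d)\le C\Delta_{2m-1}(G_1,G_2),$$

*where $C$ depends only on $m$.*

The proof interpolates a step function. This is the method of Wu and Yang (2020), going back to Chebyshev, Markov and Stieltjes, and part (i) is essentially their argument. The next lemma is also of a known type; compare Heinrich and Kahn (2018) and Doss, Wu, Yang and Zhou (2023).

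**LEMMA 5.** *If the family is strongly identifiable of all orders, then for each $k$ and $m$ there is a $C$ such that $\Delta_k(G_1,G_2)\le CK(G_1,G_2)$ for all $G_1,G_2\in\mathscr G_m$.*

Following Deely and Kruse (1968) and Chen (1995), we call a measurable $\hat G_n\in\mathscr G$ a *minimum distance estimator over* a class $\mathscr G$ if $K_n(\hat G_n)\le\inf_{\mathscr G}K_n+1/n$. When $G\in\mathscr G$,

$$K(\hat G_n,G)\le2K_n(G)+1/n.\tag{3.2}$$

**THEOREM 3.** *Let the family be identifiable with index $\nu$. Let the prior be diffuse, with $\pi_m\le(m!)^{-b+o(1)}$ for some $b\ge0$. A minimum distance estimator over all distributions on $\Theta$ satisfies*

$$E\|\hat G_n-G\|\le n^{-\min(1,b/\nu)/4+o(1)}.$$

PROOF. The loss is at most one, so we may assume $b>0$. Fix $a\in(0,1)$ and $0<\sigma<\min(1,b/\nu)$. Suppose that $M=m$. Apply Lemma 4(i) together with $\min(1,y)\le y^{\sigma/2}$, and then use Definition 2 and $(2m)!\le4^m(m!)^2$. This gives

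$$\|\hat G_n-G\|\le C^m(m!)^{\nu\sigma}K(\hat G_n,G)^{a\sigma/2}\int_0^1|Q(t)|^{-\sigma}dt.$$

By (3.1) and (3.2), $E_GK(\hat G_n,G)^{a\sigma/2}\le Cn^{-a\sigma/4}$, uniformly in $G$ and $m$. Since the prior is diffuse and $\sigma<1$,

$$E_m|Q(t)|^{-\sigma}\le C^m\left(\int_0^1|t-u|^{-\sigma}du\right)^m\le\left(\frac{2C}{1-\sigma}\right)^m.$$

Consequently

$$E\|\hat G_n-G\|\le n^{-a\sigma/4}\sum_{m\ge1}\pi_mC^m(m!)^{\nu\sigma}.$$

The series converges because $\nu\sigma<b$. The result follows since $a\sigma$ can be arbitrarily close to $\min(1,b/\nu)$. □

In the rest of this section an upper bound $\bar m$ on the number of components is available. We first consider Chen's own estimator, and show that Theorem 2 is sharp.

**THEOREM 4.** *Let the family be strongly identifiable of all orders and the prior diffuse. Let $\hat G_n$ be a minimum distance estimator over $\mathscr G_{\bar m}$, and let $0<\kappa<1$. There is a confidence ball $(\hat G_n,r_n)$ of level $1-\kappa$ over $\mathscr G_{\bar m}$ such that, for every $m\le\bar m$ and $n\ge2$,*

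$$E_m\|\hat G_n-G\|+E_mr_n\le Cn^{-1/4}(\log n)^{m-1}.$$

PROOF. Choose $z>0$ with $2e^{-2z^2}=\kappa$, and let

$$r_n=\sup\{\|G'-\hat G_n\|:G'\in\mathscr G_{\bar m},\ \sqrt nK_n(G')\le z\},$$

with $r_n=0$ if the set is empty. The level follows from (3.1).

Put $Y=2\sqrt nK_n(G)+z+1$, so that $E_GY\le C$. Each $G'$ in the set above satisfies $K(G',G)\le Yn^{-1/2}$, and so does $\hat G_n$. By Lemmas 4(i) and 5,

$$\|\hat G_n-G\|+r_n\le CY\int_0^1\min\{1,n^{-1/2}Q(t)^{-2}\}\,dt.$$

The vector $(|t-\theta_i|)_{i\le m}$ has a density on $[0,1]^m$ that is bounded uniformly in $t$. Comparison with a product of $m$ uniform variables shows that $|Q(t)|$ has density at most $C\{\log(1/y)\}^{m-1}$ at $y\in(0,1)$. Finally,

$$\int_0^1\min(1,n^{-1/2}y^{-2})\{\log(1/y)\}^{m-1}dy\le Cn^{-1/4}(\log n)^{m-1}.\qquad\square$$

A better bound is available for an estimator that prefers well-separated fits. For a vector $\theta$ of any length $m$, let $\rho_n(\theta)$ be the unique $u>0$ with

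$$uS(\theta,u)^2=n^{-1/2}.$$

Then $n^{-1/2}\le\rho_n(\theta)\le n^{-1/(4m-2)}$. Since $S$ is nondecreasing in $u$,

$$uS(\theta,u)^2\ge n^{-1/2}u/\rho_n(\theta)\qquad\text{for }u\ge\rho_n(\theta).\tag{3.3}$$

Let $(\tilde p,\tilde\theta)$ be a measurable choice that comes within $1$ of the infimum of

$$\sqrt n\,K_n\Big(\sum_{i=1}^{\bar m}p_i\delta_{\theta_i}\Big)+\log\rho_n(\theta)\tag{3.4}$$

over $\theta\in\Theta^{\bar m}$ and all probability vectors $p$, zero weights included. Put $\tilde G_n=\sum\tilde p_i\delta_{\tilde\theta_i}$.

**THEOREM 5.** *Let the family be strongly identifiable of all orders, and let $m\le\bar m$. For every $G$ carried by the coordinates of $\theta\in\Theta^m$,*

$$E_G\|\tilde G_n-G\|\le C\rho_n(\theta).\tag{3.5}$$

*Under any diffuse prior, $E_m\|\tilde G_n-G\|\le Cn^{-m/(4m-2)}$.*

PROOF. Extend $\theta$ to $\theta^+\in\Theta^{\bar m}$ by adding points one at a time, each at distance at least $1/(2\bar m)$ from all earlier ones. Give the new points weight zero. Then $S(\theta^+,u)\ge(2\bar m)^{-\bar m}S(\theta,u)$ for all $u$, so (3.3) gives $\rho_n(\theta^+)\le C\rho_n(\theta)$.

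Write $\rho=\rho_n(\theta^+)$, $\tilde\rho=\rho_n(\tilde\theta)$, $\lambda=\sqrt nK_n(G)$ and $\tilde\lambda=\sqrt nK_n(\tilde G_n)$. By (3.4), $\tilde\rho e^{\tilde\lambda}\le\rho e^{\lambda+1}$. Define $x$ by

$$d=\|\tilde G_n-G\|=x\rho e^{\lambda+1}.$$

If $x\ge1$, then $d/\rho\ge xe^\lambda\ge1$ and $d/\tilde\rho\ge xe^{\tilde\lambda}\ge1$. Applying (3.3) twice, and then Lemmas 4(ii) and 5, we get

$$\frac{x^2e^{\lambda+\tilde\lambda}}n\le\{d\,S(\theta^+,d)\,S(\tilde\theta,d)\}^2\le CK(\tilde G_n,G)^2\le\frac{C(\lambda+\tilde\lambda)^2}n.$$

Hence $x\le C$ in all cases. Since $E_Ge^\lambda\le C$ by (3.1), this proves (3.5).

It remains to average $\rho_n(\theta)$. For $m=1$ it equals $n^{-1/2}$. For $m\ge2$ put $\tau=n^{-1/(4m-2)}$ and fix $1<\sigma<2m/(2m-1)$. We have $\int_{\mathbb R}\max(|y|,u)^{-\sigma}dy=Cu^{1-\sigma}$, and therefore

$$E_mS(\theta,u)^{-\sigma}\le Cu^{(1-\sigma)(m-1)}.$$

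The event $\rho_n(\theta)>u$ is the event $S(\theta,u)<(\tau^{2m-1}/u)^{1/2}$. By Markov's inequality its probability is at most

$$C\tau^{m-1}(\tau/u)^\gamma,\qquad\gamma=\sigma\left(m-\tfrac12\right)-(m-1)<1.$$

Since $\rho_n(\theta)\le\tau$, integration over $0<u<\tau$ gives $E_m\rho_n(\theta)\le C\tau^m$. □

Theorems 1(a) and 5 together give the order $n^{-m/(4m-2)}$ announced in Section 1. By (3.5), the same estimator has risk $O(n^{-1/2})$ at each fixed $G\in\mathscr G_{\bar m}$, and maximum risk $O(n^{-1/(4m-2)})$ over $\mathscr G_m$ for each $m\le\bar m$.

## 4. Conditions on regularity and identifiability

An affine change of $\theta$ alters $A_k$ and $\Delta_k$ by factors of at most $C^k$. In this section $\Theta$ may therefore be any compact interval.

Chen's proof of strong identifiability for location families combines two facts: a characteristic function has no zeros near the origin, and the transform

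$$L(z)=\int e^{z\theta}\,d(G_1-G_2)(\theta)$$

is entire. We use a quantitative form of that argument, with smoothing by a band-limited kernel as in deconvolution [compare Nguyen (2013)].

**LEMMA 6.** *Let $I$ be a nondegenerate line segment in the complex plane and let $a\in(0,1)$. There is a $C$ such that $\Delta_k(G_1,G_2)\le C\,k!\,\sup_I|L|^a$ for all $k$ and all distributions $G_1,G_2$ on $\Theta$.*

**THEOREM 6.** *For every Lebesgue density $f$, the location family $f(x-\theta)$ is identifiable with index $1$.*

PROOF. Write $\hat f(s)=\int e^{isx}f(x)\,dx$, and choose $s_0>0$ such that $\hat f$ has no zero in $[-2s_0,2s_0]$. Let $\chi$ be a Schwartz function whose transform is supported in that interval and equals one on $[-s_0,s_0]$.

Wiener's division lemma states that if $f,\chi\in L_1$, $\hat\chi$ has compact support and $\hat f$ does not vanish on that support, then $\chi=\psi*f$ for some $\psi\in L_1$. Put $D(t)=G_1(t)-G_2(t)$ and $K=K(G_1,G_2)$. Since $F(\cdot,G_1)-F(\cdot,G_2)=f*D$,

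$$|\chi*D|\le K\int|\psi|.$$

Also $|D|\le1$ and $D$ vanishes outside $\Theta$, so $|\chi*D(x)|\le C_N(1+|x|)^{-N}$ for every $N$. Multiply the $a$th power of the first bound by the $(1-a)$th power of the second, with $N(1-a)>1$, and integrate. This gives $\int|\chi*D|\le CK^a$.

It follows that $|L(is)|=|s\hat D(s)|\le CK^a$ for $|s|\le s_0$. By Lemma 6, $\Delta_k\le C\,k!\,K^{a^2}$, and $a<1$ is arbitrary. □

**COROLLARY.** *Consider a location family, a scale family with a Lebesgue density, or the Poisson family, with $\Theta\subset(0,\infty)$ in the last two cases. If the prior is diffuse and $\pi_m\le(m!)^{-1+o(1)}$, a minimum distance estimator over all distributions on $\Theta$ has average risk at most $n^{-1/4+o(1)}$. If in addition the family is regular, the prior is standard and $M$ is unbounded, then (1.2) holds.*

PROOF. By Theorems 1(a) and 3 it suffices to establish index $1$, which Theorem 6 does for location families.

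In a scale family, $\log|X|$ has a location family with parameter $\log\theta$, and passing from $X$ to $\log|X|$ at most doubles $K$. So the family has index $1$ in the parameter $\log\theta$. This change of parameter alters the loss by bounded factors and preserves diffuseness.

In the Poisson family, for $0\le z<1$,

$$L(z-1)=(1-z)\sum_{x\ge0}z^x\{F(x,G_1)-F(x,G_2)\}.$$

Hence $|L|\le K$ on $[-1,0]$, and Lemma 6 applies. □

We now give two families for which the upper and lower bounds agree for every $b$.

*The normal family.* Let $f(x,\theta)=\phi(x-\theta)$, where $\phi$ is the density of a standard normal variable $Z$. Any other known variance reduces to this case by rescaling. The Hermite polynomials $H_k(x)=E(x+iZ)^k$ satisfy

$$|H_k(x)|\le2^k(|x|^k+E|Z|^k).\tag{4.1}$$

We have $f^{(k)}(x,s)=H_k(x-s)\phi(x-s)$, and $\phi(x-s)^2/\phi(x-t)\le Ce^{-(x-s)^2/4}$ for $s,t\in\Theta$. Thus $A_k\le C^kk!$, which is the hypothesis of Theorem 1(b) with $\nu=1/2$.

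Next, $EH_j(\theta+Z)=\theta^j$ and $H_j'=jH_{j-1}$, so

$$\int\theta^j\,d(G_1-G_2)=-j\int H_{j-1}(x)\{F(x,G_1)-F(x,G_2)\}\,dx.$$

The term in braces is at most $\min(K,Ce^{-x^2/4})\le CK^ae^{-(1-a)x^2/4}$ in absolute value. By (4.1), the right side is at most $C^j(j!)^{1/2}K^a$ in absolute value. The family therefore has index $1/2$, and Theorems 1 and 3 give (1.4).

*A family that requires the Poisson tail.* Consider the location family with density proportional to

$$|h(x)|^2=\frac{\sin^2x+\sinh^21}{1+x^2},\qquad h(x)=\frac{\sin(x+i)}{x+i}=\frac12\int_{-1}^1e^{-s}e^{isx}\,ds.$$

The functions $s^ke^{-s}$ are bounded and of bounded variation on $[-1,1]$, uniformly in $k$. Integration by parts gives $|h^{(k)}(x)|\le C/(1+|x|)$ uniformly in $k$. By Leibniz's rule, $|f^{(k)}(x)|\le C2^k/(1+x^2)$. Since $f(x)\ge c/(1+x^2)$, we obtain $A_k\le C4^k$. Theorems 1, 3 and 6, with $\nu=1$, now show that for a standard prior satisfying (1.3),

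$$B_n(\Pi)=n^{-\min(1,b)/4+o(1)}.$$

The Cauchy and logistic location families are regular because $|f^{(k)}(x,s)|\le C_kf(x,t)$ for $s,t\in\Theta$. The Poisson family is regular for $\Theta\subset(0,\infty)$ because the integrand defining $A_k$ is at most $C_k^{x+1}/x!$.

These three families and the two above are also strongly identifiable of all orders, by Chen's argument. A linear relation among the $F^{(k)}(\cdot,\theta_j)$ yields an identity $\sum_jP_j(z)e^{z\theta_j}=0$ on a segment, where the polynomials $P_j$ carry the coefficients of the relation up to sign. For location families this follows by differentiating in $x$ and taking Fourier transforms, and for the Poisson family by taking generating functions. The functions $z^ke^{z\theta_j}$ are entire and linearly independent, so every $P_j$ vanishes.

## APPENDIX

We write $\varphi[z_0,\dots,z_k]$ for the divided difference of $\varphi$, with repeated nodes allowed, and $\omega_k(x)=\prod_{j<k}(x-z_j)$. Newton's formula is

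$$\varphi(x)=\sum_{k=0}^{N-1}\varphi[z_0,\dots,z_k]\,\omega_k(x)+\varphi[z_0,\dots,z_{N-1},x]\,\omega_N(x).\tag{A.1}$$

**PROOF OF LEMMA 1.** Label the distributions so that $G_2$ has the larger $k$th moment, and let $t_0$ be an endpoint of the interval. Integration by parts gives

$$s=\int(\theta-t_0)^k\,d(G_2-G_1)\le kl^{k-1}\|G_1-G_2\|.$$

Choose distinct $z_0,\dots,z_k\in\Theta$ that include both supports. The functionals $\int\varphi\,d(G_2-G_1)$ and $s\,\varphi[z_0,\dots,z_k]$ depend only on the values $\varphi(z_j)$ and agree on polynomials of degree at most $k$. Hence they coincide. By the Hermite–Genocchi formula there is a probability measure $W$ on $\Theta$ with

$$f(x,G_2)-f(x,G_1)=\frac s{k!}\int f^{(k)}(x,u)\,dW(u).$$

Jensen's inequality, applied to the square of this integral and to $1/f(x,G_1)$, gives

$$\int\frac{\{f(x,G_2)-f(x,G_1)\}^2}{f(x,G_1)}\,d\mu\le\frac{s^2A_k}{(k!)^2}=\frac{\gamma^2}n.$$

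The chi-square divergence between the sample laws is thus at most $e^{\gamma^2}-1\le(e-1)\gamma^2$. Their total variation distance is at most half its square root, and so at most $2\gamma/3$. □

**PROOF OF LEMMA 2.** On the open set of positive weights and distinct support points, consider the differential equations

$$\dot\theta_i=\frac1{p_iQ'(\theta_i)^2},\qquad\dot p_i=-\frac2{Q'(\theta_i)^2}\sum_{j\ne i}\frac1{\theta_i-\theta_j}.$$

Along a solution, the derivative of $p_i\theta_i^k$ is the residue of $z^k/Q(z)^2$ at $\theta_i$. The sum of these residues is $0$ for $0\le k\le2m-2$ and $1$ for $k=2m-1$. In particular, $\sum p_i$ remains one.

Start in $U(\beta,g,q)$. While the displacements obey the bounds in (ii), each difference $\theta_i-\theta_j$ is multiplied by a factor within $1\pm1/(4m^2)$. The weights, the separations and the $|Q'(\theta_i)|$ are then at least $7\beta/8$, $7g/8$ and $7q/8$, respectively. Hence

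$$|\dot\theta_i|\le\frac2{\beta q^2},\qquad|\dot p_i|\le\frac{4m}{gq^2}.$$

In time $s$ these speeds produce at most half the displacements allowed in (ii). By continuity, the solution exists up to time $s$ and obeys (ii). Let $T$ be the time-$s$ map. It is a diffeomorphism on a neighborhood of $U(\beta,g,q)$ and satisfies (i) and (ii).

Let $\Phi(p,\theta)$ be the vector of moments of orders $1,\dots,2m-1$. The confluent Vandermonde determinant gives

$$|\det\Phi'|=\prod_ip_i\prod_{i<j}(\theta_i-\theta_j)^4.$$

Since $\Phi\circ T-\Phi$ is constant,

$$|\det T'(y)|=\frac{|\det\Phi'(y)|}{|\det\Phi'(Ty)|}\ge\left(1+\frac1{4m}\right)^{-m}\left(1+\frac1{4m^2}\right)^{-2m^2}\ge e^{-3/4}>\frac13.\qquad\square$$

**PROOF OF LEMMA 3.** Put $v_j=s^{1/2}/\{p_j^{1/2}Q'(\theta_j)\}$, so that the vector $v$ has length $w$. Let $t=\theta_1+w$. Then $|t-\theta_j|\ge w$ for all $j$, and

$$t_0=t-\sum_j\frac{v_j^2}{t-\theta_j}$$

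lies within $w$ of $t$. Define

$$D=\operatorname{diag}(\theta_1,\dots,\theta_m),\qquad J=\begin{pmatrix}D&v\\v^{\mathsf T}&t_0\end{pmatrix},\qquad\xi=\begin{pmatrix}\sqrt p\\0\end{pmatrix},$$

where $\sqrt p=(p_j^{1/2})_{j\le m}$. Let $G'$ be the spectral measure of $J$ at the unit vector $\xi$, so that its $k$th moment is $\xi^{\mathsf T}J^k\xi$. The off-diagonal part of $J$ has norm $w$. Each eigenvalue is therefore within $w$ of a diagonal entry, and so within $3w$ of some $\theta_j$.

The sum $\sum_j\theta_j^k/Q'(\theta_j)$ is $0$ for $0\le k\le m-2$ and $1$ for $k=m-1$. By induction,

$$J^k\xi=\begin{pmatrix}D^k\sqrt p\\0\end{pmatrix}\quad(k<m),\qquad J^m\xi=\begin{pmatrix}D^m\sqrt p\\s^{1/2}\end{pmatrix}.$$

Inner products of these vectors give the assertions about moments.

The vector $y$ with $y_j=v_j/(t-\theta_j)$ for $j\le m$ and $y_{m+1}=1$ satisfies $Jy=ty$ and $|y|^2\le2$. By partial fractions, $\xi^{\mathsf T}y=s^{1/2}/Q(t)$. Hence $G'$ has mass at least $s/\{2Q(t)^2\}$ at $t$. The distance to the support of $G$ is a nonnegative 1-Lipschitz function with $G$-integral zero and value $w$ at $t$. Therefore

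$$\|G-G'\|\ge\frac{ws}{2Q(t)^2}.$$

The stated bound follows from $|Q(t)|\le w(3/2)^{m-1}|Q'(\theta_1)|$. □

**PROOF OF LEMMA 4.** Fix $t\in\Theta$ and let $h(x)=1\{x<t\}$. Take nodes $z_0,\dots,z_k\in\Theta\setminus\{t\}$, and let $d_0\ge\dots\ge d_k$ be their ordered distances from $t$. We claim that

$$|h[z_0,\dots,z_k]|\le\frac{2^k}{d_0\cdots d_{k-1}}=2^k\,\frac{\min_j|t-z_j|}{\prod_j|t-z_j|}.\tag{A.2}$$

This is clear for $k=0$. For $k\ge1$ the left side vanishes if all nodes lie on one side of $t$. Otherwise it is the difference of two divided differences of order $k-1$, divided by the distance between the extreme nodes. That distance is at least $d_0$, and by induction each of the two terms is at most $2^{k-1}/(d_1\cdots d_{k-1})$ in absolute value. This proves (A.2).

All distances are at most one, so the last fraction in (A.2) does not decrease when a node is added. Also, the absolute values of the coefficients of $\omega_k$ sum to at most $2^k$, so

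$$\left|\int\omega_k\,d(G_1-G_2)\right|\le2^k\Delta_k(G_1,G_2).\tag{A.3}$$

For (i), let $t$ be neither a coordinate of $\theta$ nor an atom of $G_2$. Apply (A.1) to $h$ with $N=2m$, using each $\theta_i$ twice as a node, so that $\omega_N=Q^2$. By (A.2), the coefficient of $\omega_k$ is at most $2^k/Q(t)^2$ in absolute value. This includes the coefficient of the remainder, uniformly in $x\ne t$. Since $\int Q^2dG_1=0$, (A.3) gives $\int Q^2dG_2\le4^m\Delta_{2m}$. Integrating (A.1) against $G_1-G_2$ yields

$$|G_1(t)-G_2(t)|\le\sum_{k=1}^{2m}\frac{4^k\Delta_{2m}}{Q(t)^2}\le\frac{2\cdot16^m\Delta_{2m}}{Q(t)^2}.$$

For (ii), assume $d>0$ and use the $2m$ coordinates of $\theta$ and $\theta'$ as nodes. The function $G_1-G_2$ is constant between consecutive nodes, and one of these gaps contributes at least $d/(2m)$ to its norm. Let $t$ be the midpoint of that gap and $u$ half its length. Then

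$$d\le4mu\,|G_1(t)-G_2(t)|,\tag{A.4}$$

and in particular $u\ge d/(4m)$. The remainder in (A.1) vanishes on both supports, so (A.2) and (A.3) give

$$|G_1(t)-G_2(t)|\le\frac{16^m\Delta_{2m-1}\,u}{\prod_j|t-\theta_j|\prod_j|t-\theta_j'|}.\tag{A.5}$$

Let $\theta_i$ be a coordinate of $\theta$ nearest to $t$. Then $|t-\theta_j|\ge\max(u,|\theta_i-\theta_j|/2)$ for every $j$, and hence

$$\prod_j|t-\theta_j|\ge u\,(4m)^{1-m}S(\theta,d).$$

The same bound holds for $\theta'$. On substituting both into (A.5) and then into (A.4), the powers of $u$ cancel and (ii) follows. □

**PROOF OF LEMMA 5.** Let $N=2m$, and let the coordinates of $z\in\Theta^N$ include both supports. Put $v_j=\int\omega_j\,d(G_1-G_2)$. By (A.1), for smooth $\varphi$,

$$\int\varphi\,d(G_1-G_2)=\sum_{j<N}v_j\,\varphi[z_0,\dots,z_j].\tag{A.6}$$

Taking $\varphi$ to be a monomial gives $\Delta_k\le C|v|$. Taking $\varphi=F(x,\cdot)$ gives $K(G_1,G_2)=\Psi(v,z)$, where

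$$\Psi(v,z)=\sup_x\Big|\sum_{j<N}v_jF(x,\cdot)[z_0,\dots,z_j]\Big|.$$

As a supremum of continuous functions, $\Psi$ is lower semicontinuous on $\mathbb R^N\times\Theta^N$. For any $v\ne0$, the right side of (A.6) is a finite linear combination of values of $\varphi$ and its derivatives. It is a nonzero functional, since it takes the value $v_j$ at $\varphi=\omega_j$. Strong identifiability therefore gives $\Psi(v,z)>0$. By compactness, $\Psi\ge c$ on $\{|v|=1\}\times\Theta^N$, and so $K(G_1,G_2)\ge c|v|$. □

**PROOF OF LEMMA 6.** Put $\eta=\sup_I|L|$. The moment differences are the derivatives of $L$ at zero. By Cauchy's estimate it suffices to show that $\sup_{|z|\le1}|L|\le C\eta^a$. Since $L$ is entire, and bounded on the unit disk uniformly in $G_1$ and $G_2$, we may assume $0<\eta<1$.

For $N\ge1$, let $L_N$ be the Taylor polynomial of $L$ at zero of degree $N-1$. On a fixed disk containing $I$ and the unit disk, $|L-L_N|\le C^N/N!$. By Bernstein's inequality for the growth of polynomials off a segment, there is an $R>1$, depending only on $I$, such that $\sup_{|z|\le1}|P|\le R^N\sup_I|P|$ for every polynomial $P$ of degree at most $N$. Therefore

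$$\sup_{|z|\le1}|L|\le R^N\eta+\frac{2(CR)^N}{N!}.$$

Take $N=\lceil(1-a)\log(1/\eta)/\log R\rceil$. The first term is at most $R\eta^a$. The second decreases faster than any exponential in $N$, so it is $O(\eta)$. □
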